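# A Sample-Size Threshold for the Global Solution of ℓ₀-Constrained Sparse Inverse Covariance Estimation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing a ridge-regularized Gaussian likelihood under an ℓ₀ constraint is a nonconvex problem, and the fast methods in use guarantee only stationarity. We show that the sample size governs whether it can be solved globally. Let $n$ be the number of variables, $m$ the number of samples, and $d$ the average degree allowed by the constraint. When $m\lesssim (d+2)\log n/\log(d+2)$, we give a polynomial-time approximation scheme that respects the constraint exactly and applies to every standardized data set. In this regime, the optimal value per variable is asymptotically independent of the data, and we compute it for integer $d\ge2$. At $m\asymp d\log n$, no such scheme exists unless P = NP. For bounded degree, the threshold is therefore of order exactly $\log n$.

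**Summary of Contribution:** We locate the boundary between tractable and intractable sample sizes for ℓ₀-constrained inverse covariance estimation. Our guarantees need no assumption on eigenvalues, incoherence, or the distribution of the data.

**Keywords:** ℓ₀-constrained • inverse covariance • approximation scheme • spectral sparsification • hardness of approximation

## 1. Introduction

Suppose that $m$ observations of $n$ jointly Gaussian variables have been standardized. Their sample covariance $\mathbf S$ is then a correlation matrix (positive semidefinite with unit diagonal) of rank at most $m$. The inverse covariance is estimated by minimizing $\operatorname{tr}(\mathbf{SX})-\log\det\mathbf X$. A sparse $\mathbf X$ is desired because its zeros encode conditional independence.

The *convex* approach adds an ℓ₁ penalty (Friedman et al. 2008), which also shrinks the entries that it retains. The *nonconvex* approach bounds the number of nonzeros directly. We study the formulation on which the homotopy method of Phan and Menickelly (2020) is built:

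$$
\begin{aligned}
\min_{\mathbf X\succ \mathbf 0}\quad & f_{\mathbf S}(\mathbf X)=\operatorname{tr}(\mathbf{SX})-\log\det \mathbf X+\frac\lambda2\|\mathbf X\|_F^2\\
\text{s.t.}\quad & \|\mathbf X\|_0\le n+2k,\qquad X_{ij}=0\quad\forall (i,j)\in\mathfrak I .
\end{aligned}\tag{1}
$$

Here $k$ bounds the number of edges of the graphical model, $d=2k/n$ is the allowed average degree, and $\mathfrak I$ is a set of forbidden edges. Some regularization is needed: with $\lambda=0$ and $\mathfrak I=\emptyset$, the objective is unbounded below once $n>m$ and $k\ge\binom{m+1}2$.

The methods of Lu and Zhang (2013) and Phan and Menickelly (2020) find points satisfying necessary optimality conditions. Global guarantees for hard thresholding depend on restricted condition numbers and generally enlarge the sparsity budget (Jain et al. 2014, Yuan et al. 2018). Mixed-integer methods certify optimality without a polynomial time bound (Bertsimas et al. 2020). Phan and Menickelly nevertheless obtained high likelihoods at modest cost on gene expression data, where samples are scarce. This raises two questions. When can (1) be solved to near-global optimality efficiently? What does a high likelihood then say about the data?

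We answer both questions in terms of the sample size. Fix $\lambda$ and $\varepsilon$, and let $\mathfrak I$ have bounded degree.

- **Few samples (Theorem 2).** If $m\le c(d+2)\log n/\log(d+2)$, a feasible point within $\varepsilon n$ of the global optimum can be computed in polynomial time, for every $\mathbf S$.
- **A universal optimum (Theorems 2 and 3).** In the same regime, the optimal value is within $\varepsilon n$ of its value for $n$ *identical* variables. Moreover, it can be approached without using any edge of a prescribed bounded-degree graph, such as the true one.
- **More samples (Theorem 4).** For $2\le d\le 2n^{1/3}$, approximation within some $\varepsilon_0n$ is NP-hard already with $Cd\log n$ samples.

The two bounds on $m$ match up to a constant for bounded $d$ and differ by a factor of order $\log(d+2)$ in general. For the universality statement, that factor cannot be removed (Proposition 1). To our knowledge, no approximation scheme for (1) was previously available.

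The main tool is Theorem 1. It shows that every low-dimensional subspace is annihilated by a positive semidefinite matrix that is close to the identity and has small absolute row sums. Its proof counts polynomials as in Alon's (2009) rank bound for perturbed identity matrices, and it uses the scaling of Barthe (1998) and Forster (2002). Our rounding step uses the sparsifiers of Batson et al. (2012), which Echave-Sustaeta Rodríguez et al. (2026) applied to totally positive Gaussian models. The explicit optimal value rests on an inequality of Csikvári and Szegedy (2018).

Low rank is known to help in other cardinality-constrained problems, such as sparse principal component analysis at fixed rank (Del Pia 2023). Here the rank may grow with $n$. Information-theoretic bounds show that *some* graphs cannot be recovered from few samples (Wang et al. 2010), whereas our universality statement is deterministic and concerns every data set.

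Section 2 collects preliminary results. Section 3 proves Theorem 1 and describes the algorithm, which Section 4 analyzes. Section 5 gives the lower bounds, and Section 6 concludes.

### 1.1. Notation

We write $\circ$ for the entrywise product, $\|\cdot\|$ for the spectral norm, and $\mathbf J_n$ for the all-ones matrix. The *edges* of a symmetric matrix $\mathbf X$ are the pairs $\{i,j\}$ with $i\ne j$ and $X_{ij}\neq0$. The diagonal matrix $\mathbf R(\mathbf X)$ has entries $\sum_{j\ne i}|X_{ij}|$. The set $\mathfrak I$ is symmetric and contains no diagonal position.

Throughout, $\lambda\in(0,1]$ is fixed, $0\le k\le\binom n2$, and $m$ denotes the rank of $\mathbf S$. The optimal value of (1) is $\mathrm{OPT}(\mathbf S,k,\mathfrak I)$. It is attained because the sublevel sets are compact. We define

$$v_n(k)=\mathrm{OPT}(\mathbf J_n,k,\emptyset).$$

Let $\varphi(x)=x-\log x+\lambda x^2/2$, with minimizer $x_0$ and minimum $\varphi_0$. Let $\varphi_\infty=(1+\log\lambda)/2$, the minimum of $-\log x+\lambda x^2/2$.

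## 2. Preliminary Results

We first show that identical variables are the easiest to fit.

**Lemma 1.** *For every correlation matrix $\mathbf S$,*
$$n\varphi_\infty\le v_n(k)\le \mathrm{OPT}(\mathbf S,k,\mathfrak I)\le n\varphi_0 .$$
*Every minimizer of (1) satisfies $\|\mathbf X\|_F^2\le n/\lambda$.*

**Proof.** The first inequality follows by dropping the nonnegative trace term, and the last by taking $\mathbf X=x_0\mathbf I$.

Let $\mathbf X$ be feasible. The matrix $\mathbf X\circ\mathbf S$ is positive semidefinite, has at most $k$ edges, and has Frobenius norm at most $\|\mathbf X\|_F$. It satisfies $\operatorname{tr}(\mathbf J_n(\mathbf X\circ\mathbf S))=\operatorname{tr}(\mathbf{SX})$. Oppenheim's inequality (Horn and Johnson 2013, section 7.8) gives $\det(\mathbf X\circ\mathbf S)\ge\det\mathbf X\prod_iS_{ii}=\det\mathbf X$. Hence $f_{\mathbf J_n}(\mathbf X\circ\mathbf S)\le f_{\mathbf S}(\mathbf X)$.

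Finally, differentiating $f_{\mathbf S}(t\mathbf X)$ at $t=1$ for a minimizer gives $\operatorname{tr}(\mathbf{SX})+\lambda\|\mathbf X\|_F^2=n$. □

The next lemma is a form of the Barthe–Forster scaling. We prove the version that we need.

**Lemma 2.** *Let $V\subseteq\mathbb R^n$ be a subspace containing the all-ones vector, and let $A\subseteq\{1,\dots,n\}$ satisfy $\dim V<\alpha|A|$. There is a nonzero vector $\mathbf w$ supported in $A$ such that the orthogonal projector onto $\mathbf w\circ V$ has all diagonal entries at most $\alpha$.*

**Proof.** For nonempty $B\subseteq A$, let $r(B)\ge1$ be the dimension of the restriction of $V$ to $B$. Choose $B$ to minimize $\mu=r(B)/|B|$, so that $\mu<\alpha$. Let $\mathbf z_i$, $i\in B$, be the rows of a matrix whose columns form a basis of this restriction. Define

$$\mathcal G(\mathbf s)=\log\det\Big(\sum_{i\in B}e^{s_i}\mathbf z_i\mathbf z_i^T\Big)-\mu\sum_{i\in B}s_i .$$

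Order the indices by decreasing $s_i$ and select a basis $\{\mathbf z_i:i\in I\}$ greedily. By the minimality of $\mu$, the set $I$ contains at least $\mu j$ of the first $j$ indices, with equality for $j=|B|$. Summation by parts gives $\sum_{i\in I}s_i\ge\mu\sum_{i\in B}s_i$. By the Cauchy–Binet formula, $\mathcal G(\mathbf s)$ is at least the logarithm of the squared determinant of this basis.

There are finitely many bases, so the smooth function $\mathcal G$ is bounded below. It therefore has points with arbitrarily small gradient. Set $w_i=e^{s_i/2}$ on $B$ and $w_i=0$ elsewhere. For $i\in B$, the $i$th diagonal entry of the projector onto $\mathbf w\circ V$ equals $\mu+\partial_i\mathcal G(\mathbf s)$. A sufficiently small gradient gives the claim. □

Batson et al. (2012) proved the following. Given $\mathbf L=\sum_e\mathbf z_e\mathbf z_e^T\in\mathbb R^{n\times n}$ and $b>1$, a deterministic polynomial-time algorithm finds weights $s_e\ge0$, at most $\lceil bn\rceil$ of them nonzero, such that

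$$\mathbf L\preceq\sum_es_e\mathbf z_e\mathbf z_e^T\preceq\Big(\frac{\sqrt b+1}{\sqrt b-1}\Big)^2\mathbf L.\tag{2}$$

**Lemma 3.** *Let $\mathbf X$ be symmetric, $k\ge4n$, and $\gamma=32\sqrt{n/k}$. One can compute in polynomial time a symmetric $\widehat{\mathbf X}$ with at most $k$ edges, all of them edges of $\mathbf X$, such that*
$$\mathbf X\preceq\widehat{\mathbf X}\preceq\mathbf X+\gamma\mathbf R(\mathbf X).$$

**Proof.** For each edge $e=\{i,j\}$, let $\mathbf z_e=|X_{ij}|^{1/2}(\mathbf e_i+\operatorname{sgn}(X_{ij})\mathbf e_j)$. Then $\mathbf X-\mathbf L$ is diagonal and $\mathbf L\preceq2\mathbf R(\mathbf X)$. Apply (2) with $b=k/n$, and set $\widehat{\mathbf X}=\mathbf X-\mathbf L+\sum_es_e\mathbf z_e\mathbf z_e^T$. For $b\ge4$, the factor in (2) is at most $1+16/\sqrt b$. □

## 3. Approximation Algorithm

The lower bound $n\varphi_\infty$ is nearly attained by a well-conditioned matrix close to $\lambda^{-1/2}\mathbf I$ that nearly annihilates the data. By Lemma 3, such a matrix can be made sparse if its absolute row sums are small compared with $\sqrt d$. The projector onto $\ker\mathbf S$ can have row sums of order $\sqrt m$, so it reaches only $m\lesssim d$. We construct a better matrix.

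### 3.1. Annihilating Matrices with Small Row Sums

**Theorem 1.** *Let $U\subseteq\mathbb R^n$ be a subspace of dimension $m$. Let $\alpha\in(0,1)$, and let $T\ge1$ be an integer with $h=\binom{m+T}{T}\le\alpha^2n$. Set $g=h^{1/T}$. Then there is a symmetric matrix $\mathbf Y$ such that*

$$\mathbf 0\preceq\mathbf Y\preceq\mathbf I,\qquad \mathbf YU=\{\mathbf 0\},\qquad\operatorname{tr}\mathbf Y\ge(1-2\alpha)n,\qquad\|\mathbf R(\mathbf Y)\|_F^2\le gn.$$

**Proof.** We first construct a matrix supported in a given set $A$ with $|A|>\alpha n$.

Let $\mathcal P_t$ be the span of all entrywise products of at most $t$ vectors of $U$, where the empty product is the all-ones vector. Then $\dim\mathcal P_T\le h<\alpha|A|$. Apply Lemma 2 to $\mathcal P_T$ and $A$, and put $V_t=\mathbf w\circ\mathcal P_t$. These spaces are nested, with $\dim V_0=1$ and $\dim V_T\le g^T$. Hence some $t\in\{1,\dots,T\}$ satisfies $\dim V_t\le g\dim V_{t-1}$.

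Let $\mathbf P$ and $\mathbf Q$ be the orthogonal projectors onto $V_t$ and $V_{t-1}$. Both are supported in $A\times A$, and

$$P_{ii}\le\alpha,\qquad \operatorname{tr}\mathbf P\le g\operatorname{tr}\mathbf Q,\qquad\mathbf Q\neq\mathbf 0.\tag{3}$$

Define
$$\mathbf Y_A=(\mathbf I-\mathbf P)\circ\mathbf Q=\mathbf I\circ\mathbf Q-\mathbf P\circ\mathbf Q .$$
The Schur product theorem gives $\mathbf 0\preceq\mathbf Y_A\preceq\mathbf I\circ\mathbf Q$. For $\mathbf u\in U$, we have $\mathbf u\circ V_{t-1}\subseteq V_t$, so

$$\mathbf u^T\mathbf Y_A\mathbf u=\|(\mathbf I-\mathbf P)\operatorname{Diag}(\mathbf u)\mathbf Q\|_F^2=0 .$$

Thus $\mathbf Y_A$ annihilates $U$. By (3) and the Cauchy–Schwarz inequality,

$$\operatorname{tr}\mathbf Y_A\ge(1-\alpha)\operatorname{tr}\mathbf Q,\qquad \mathbf R(\mathbf Y_A)_{ii}\le\sum_j|P_{ij}Q_{ij}|\le\sqrt{P_{ii}Q_{ii}}.\tag{4}$$

We now combine such matrices to cover the coordinates evenly. Start with loads $\ell_i=0$. While $A=\{i:\ell_i<1\}$ has more than $\alpha n$ elements, construct $\mathbf P,\mathbf Q,\mathbf Y_A$ for this set. Then increase every $\ell_i$ by $cQ_{ii}$, where $c>0$ is the largest number that keeps all loads at most one. Each round removes an index from $A$, so the process ends.

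Index the rounds by $a$, and set $\mathbf Y=\sum_ac_a\mathbf Y_{A_a}$. This matrix annihilates $U$ and satisfies $\mathbf 0\preceq\mathbf Y\preceq\operatorname{Diag}(\boldsymbol\ell)\preceq\mathbf I$. At termination,

$$(1-\alpha)n\le\sum_ac_a\operatorname{tr}\mathbf Q^a=\sum_i\ell_i\le n .$$

By (4), $\operatorname{tr}\mathbf Y\ge(1-\alpha)^2n$. Also,

$$\mathbf R(\mathbf Y)_{ii}^2\le\Big(\sum_ac_a\sqrt{P^a_{ii}Q^a_{ii}}\Big)^2\le\ell_i\sum_ac_aP^a_{ii}\le\sum_ac_aP^a_{ii}.$$

Summing over $i$ and using (3) gives $\|\mathbf R(\mathbf Y)\|_F^2\le gn$. □

Because $g\le e(1+m/T)$, Theorem 1 improves on the squared row sums of the projector by a factor of order $T$ whenever $T\le m$.

### 3.2. Algorithm Description

The algorithm has two branches, separated by a constant $d_0\ge8$ that is chosen in Section 4.

**3.2.1. Large Budgets.** For $d\ge d_0$, we minimize a convex upper bound on the objective value after rounding. With $\gamma$ from Lemma 3, consider

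$$
\begin{aligned}
\min_{\mathbf X\succ\mathbf 0,\ \mathbf D\text{ diagonal}}\quad&\Phi(\mathbf X,\mathbf D)=\operatorname{tr}\big(\mathbf S(\mathbf X+\gamma\mathbf D)\big)-\log\det\mathbf X+\frac\lambda2\|\mathbf X+\gamma\mathbf D\|_F^2\\
\text{s.t.}\quad&\mathbf D\succeq\mathbf R(\mathbf X),\qquad X_{ij}=0\quad\forall(i,j)\in\mathfrak I.
\end{aligned}\tag{5}
$$

After introducing variables for $|X_{ij}|$, this is a linearly constrained log-determinant problem with a convex quadratic term. Interior-point methods solve it to the required accuracy in polynomial time (Nesterov and Nemirovskii 1994). Theorem 1 enters only in the analysis.

> **Algorithm 1** (Relax and Sparsify)
>
> 1. Compute a feasible point $(\mathbf X,\mathbf D)$ of (5) within $\varepsilon n/2$ of optimality.
> 2. Return the matrix $\widehat{\mathbf X}$ given by Lemma 3.

**3.2.2. Small Budgets.** For $d<d_0$, we place copies of a small matrix on groups of nearly identical variables.

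Fix $\delta\in(0,1/2)$. By Lemma 1, the points $(\log(k'/b),\,v_b(k')/b)$ with $\delta<k'/b<d_0/2$ form a bounded subset of the plane. Finitely many of them therefore come within $\log(1+\delta)$ of all the others in both coordinates. Store a minimizer for each of these points in a finite table $\mathcal B$.

Whenever $\delta<k/n<d_0/2$, the table then contains a matrix $\mathbf B\succ\mathbf 0$, of some order $b$, such that

$$\mathbf B\text{ has at most }(1+\delta)\frac{kb}n\text{ edges},\qquad \frac{f_{\mathbf J_b}(\mathbf B)}b\le\frac{v_n(k)}n+\delta.\tag{6}$$

The table depends only on $\lambda,\delta,d_0$. Its entries may be taken rational because $\log(1+\delta)<\delta$. Choose $\eta\in(0,1]$ with $2\eta^2\sum_{i,j}|B_{ij}|\le\delta b$ for every $\mathbf B\in\mathcal B$. Write $S_{ij}=\langle\mathbf u_i,\mathbf u_j\rangle$ with unit vectors $\mathbf u_i\in\mathbb R^m$.

> **Algorithm 2** (Cluster and Tile)
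>
> 1. Greedily select a maximal set of vectors $\mathbf u_i$ at pairwise distance greater than $\eta$. Form clusters by assigning each vector to a selected one within distance $\eta$.
> 2. For each $\mathbf B\in\mathcal B$, of order $b$, greedily extract disjoint blocks of $b$ indices. Each block must lie in one cluster and contain no pair from $\mathfrak I$. Stop after $\lfloor n/((1+\delta)b)\rfloor$ blocks, or when the greedy search finds no further block.
> 3. Form a candidate with $\mathbf B$ on each block and $x_0$ on the remaining diagonal.
> 4. Return the best feasible matrix among these candidates and $x_0\mathbf I$.

## 4. Approximation Analysis

**Theorem 2.** *Fix $\lambda\in(0,1]$, $\varepsilon\in(0,1)$, and an integer $\Delta\ge0$. There are $c>0$ and a deterministic polynomial-time algorithm with the following property. Suppose that $\mathfrak I$ has at most $\Delta$ positions in each row and that $\mathbf S$ is a correlation matrix of rank*

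$$m\le c\,\frac{(d+2)\log n}{\log(d+2)}.\tag{7}$$

*Then the algorithm returns a feasible point $\widehat{\mathbf X}$ of (1) such that*

$$v_n(k)\le\mathrm{OPT}(\mathbf S,k,\mathfrak I)\le f_{\mathbf S}(\widehat{\mathbf X})\le v_n(k)+\varepsilon n.\tag{8}$$

**Proof.** By Lemma 1, only the last inequality needs proof. Because $m\ge1$ and $d\le n-1$, decreasing $c$ forces $n$ to exceed any prescribed constant.

Choose $\alpha\in(0,1)$ so small that
$$\alpha+2\sqrt{2\Delta\alpha}\le\varepsilon\sqrt\lambda/20,\qquad2\alpha\log(1/\alpha)\le\varepsilon/4.$$
Set $\zeta=\min\{\alpha^2,10^{-6}\varepsilon^2\lambda\}$ and $d_0=2e/\zeta$.

*Case 1* ($d\ge d_0$). Let $T=\lceil2em/(\zeta d)\rceil$. In the notation of Theorem 1,
$$g\le e(1+m/T)\le e+\zeta d/2\le\zeta d .$$

We check that $h=g^T\le\alpha^2n$. If $T=1$, then $h\le\zeta d\le\alpha^2n$. If $T\ge2$, then $T\le4em/(\zeta d)$, and (7) gives
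$$\log h\le T\log d\le(8ec/\zeta)\log n .$$
For small $c$, this yields $h\le\sqrt n\le\alpha^2n$.

Let $\mathbf Y$ be given by Theorem 1 for $U=\operatorname{range}\mathbf S$. To remove its forbidden entries, define

$$\mathbf Y'=\mathbf Y+\sum_{(i,j)\in\mathfrak I,\ i<j}|Y_{ij}|\big(\mathbf e_i-\operatorname{sgn}(Y_{ij})\mathbf e_j\big)\big(\mathbf e_i-\operatorname{sgn}(Y_{ij})\mathbf e_j\big)^T .$$

Then $\mathbf Y'$ vanishes on $\mathfrak I$ and $\mathbf R(\mathbf Y')\preceq\mathbf R(\mathbf Y)$. Also $\mathbf Y\preceq\mathbf Y'\preceq\mathbf Y+2\mathbf E$, where $\mathbf E$ is diagonal with $E_{ii}=\sum_{j:(i,j)\in\mathfrak I}|Y_{ij}|$. We have
$$\|\mathbf E\|_F^2\le\Delta\|\mathbf I-\mathbf Y\|_F^2\le\Delta\operatorname{tr}(\mathbf I-\mathbf Y)\le2\Delta\alpha n .$$

The pair $\mathbf X_0=\lambda^{-1/2}(\mathbf Y'+\alpha\mathbf I)$, $\mathbf D_0=\lambda^{-1/2}\mathbf R(\mathbf Y)$ is feasible for (5), and

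$$\lambda^{-1/2}(\mathbf Y+\alpha\mathbf I)\preceq\mathbf X_0\preceq\mathbf X_0+\gamma\mathbf D_0\preceq\lambda^{-1/2}(\mathbf Y+\boldsymbol\Lambda),$$

where $\boldsymbol\Lambda=\alpha\mathbf I+2\mathbf E+\gamma\mathbf R(\mathbf Y)$ is diagonal. Since $\gamma^2g\le2048\zeta\le\varepsilon^2\lambda/400$, we obtain $\|\boldsymbol\Lambda\|_F\le\theta\sqrt n$ with $\theta=\varepsilon\sqrt\lambda/10$.

We bound the three terms of $\Phi$. Because $\mathbf{SY}=\mathbf 0$ and $S_{ii}=1$, we have $\operatorname{tr}(\mathbf S(\mathbf Y+\boldsymbol\Lambda))=\operatorname{tr}\boldsymbol\Lambda\le\theta n$. Next, $\|\mathbf Y+\boldsymbol\Lambda\|_F\le(1+\theta)\sqrt n$. Finally, concavity gives $\log(y+\alpha)\ge(1-y)\log\alpha$ on $[0,1]$, so

$$\log\det(\mathbf Y+\alpha\mathbf I)\ge-2\alpha n\log(1/\alpha).\tag{9}$$

The trace term, the determinant, and the Frobenius norm are all monotone on the positive semidefinite cone. Therefore

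$$\frac{\Phi(\mathbf X_0,\mathbf D_0)}n\le\frac\theta{\sqrt\lambda}+\frac{\log\lambda}2+2\alpha\log\frac1\alpha+\frac{(1+\theta)^2}2\le\varphi_\infty+\frac\varepsilon2 .$$

The output of Algorithm 1 is feasible and satisfies $\mathbf X\preceq\widehat{\mathbf X}\preceq\mathbf X+\gamma\mathbf D$. The same monotonicity gives
$$f_{\mathbf S}(\widehat{\mathbf X})\le\Phi(\mathbf X,\mathbf D)\le n\varphi_\infty+\varepsilon n\le v_n(k)+\varepsilon n .$$

*Case 2* ($d<d_0$). Put $\omega=\varphi_0-\varphi_\infty$, and run Algorithm 2 with $\delta=\varepsilon/(2+2\omega)$.

If $k\le\delta n$, every matrix with at most $k$ edges has at least $n-2k$ isolated vertices. Hence $v_n(k)\ge n\varphi_0-2k\omega$, and $x_0\mathbf I$ satisfies (8).

Otherwise, take $\mathbf B$ as in (6). Its candidate has at most $k$ edges and avoids $\mathfrak I$, so it is feasible. Within a cluster, $0\le1-S_{ij}\le2\eta^2$. Each block therefore contributes at most $b(v_n(k)/n+2\delta)$ to the objective.

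A volume comparison shows that there are at most $(3/\eta)^m$ clusters. By (7), this is at most $\sqrt n$ when $c$ is small. The greedy search finds a block in any cluster with at least $b(\Delta+1)$ unused indices. The number $u$ of uncovered indices thus satisfies
$$u\le\max\{\delta n+b,\ b(\Delta+1)\sqrt n\}\le2\delta n$$
for large $n$. Consequently,

$$f_{\mathbf S}(\widehat{\mathbf X})\le(n-u)\Big(\frac{v_n(k)}n+2\delta\Big)+u\varphi_0\le v_n(k)+2\delta n+u\omega\le v_n(k)+\varepsilon n.\qquad\square$$

The outer terms of (8) depend on neither $\mathbf S$ nor $\mathfrak I$. This has a consequence for the use of likelihood as a measure of solution quality.

**Corollary 1.** *Assume (7), and let $G$ be any graph of maximum degree at most $\Delta$. Problem (1) with $\mathfrak I=\emptyset$ has a feasible point within $\varepsilon n$ of its global optimum that uses no edge of $G$.*

**Proof.** Apply Theorem 2 with $\mathfrak I$ equal to the edge set of $G$, and use $v_n(k)\le\mathrm{OPT}(\mathbf S,k,\emptyset)$. □

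In particular, $G$ may be the graph that generated the data, however strong its edges are. We next compute the universal value.

**Theorem 3.** *Fix an integer $d\ge2$, and let $k=\lfloor dn/2\rfloor$. For every sequence of correlation matrices $\mathbf S_n$ of rank $o(\log n)$, the quantity $\mathrm{OPT}(\mathbf S_n,k,\emptyset)/n$ converges to the infimum, over $s>0$ and $0\le\rho<1/(d-1)$, of*

$$s(1-\rho)\big(1-(d-1)\rho\big)+\frac{\lambda s^2}2\Big[\big(1+(d-1)\rho^2\big)^2+d\rho^2\Big]-\log s+\frac{d-2}2\log(1-\rho^2).\tag{10}$$

**Proof.** By Theorem 2, it suffices to treat $\mathbf S_n=\mathbf J_n$.

For a feasible $\mathbf X$, put $a=\operatorname{tr}\mathbf X/n$ and $b=-\sum_{i\ne j}X_{ij}/(dn)$. Then $\operatorname{tr}(\mathbf J_n\mathbf X)=n(a-db)>0$. The Cauchy–Schwarz inequality gives $\|\mathbf X\|_F^2\ge n(a^2+db^2)$.

Csikvári and Szegedy (2018, theorem 1.1) proved that, for any graph $G$ and $\rho\in[0,1)$, some positive definite $\mathbf W$ has unit diagonal, equals $\rho$ on all edges of $G$, and satisfies $\det\mathbf W\ge(1-\rho^2)^{|E(G)|}$. Apply this to the graph of $\mathbf X$. The arithmetic–geometric mean inequality gives $\det(\mathbf{WX})\le(a-\rho db)^n$. Hence

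$$\frac{f_{\mathbf J_n}(\mathbf X)}n\ge a-db+\frac\lambda2(a^2+db^2)-\log(a-\rho db)+\frac d2\log(1-\rho^2).\tag{11}$$

If $b\le0$, take $\rho=0$. The right side is then at least (10) with $s=a$ and $\rho=0$. If $b>0$, then $0<b/a<1/d$. We can therefore write $a=s(1+(d-1)\rho^2)$ and $b=s\rho$ with $0<\rho<1/(d-1)$. For this $\rho$, the right side of (11) equals (10).

For the converse, fix $s$ and $\rho$. Let $\mathbf A$ be the adjacency matrix of a $d$-regular graph on $N$ vertices, and set
$$\mathbf B=s\big((1+(d-1)\rho^2)\mathbf I-\rho\mathbf A\big)\succ\mathbf 0 .$$
The trace and ridge terms of $f_{\mathbf J_N}(\mathbf B)/N$ are the first two terms of (10). The Ihara–Bass formula (Bass 1992) states that
$$\det(\mathbf B/s)=(1-\rho^2)^{-N(d-2)/2}\det(\mathbf I-\rho\mathbf K),$$
where $\mathbf K$ is the nonbacktracking matrix of the graph. We have $0\le\operatorname{tr}\mathbf K^t\le dN(d-1)^t$, and the trace vanishes for positive $t$ below the girth. Thus $N^{-1}\log\det(\mathbf I-\rho\mathbf K)\to0$ as the girth grows.

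Regular graphs of arbitrarily large girth exist (Erdős and Sachs 1963). Covering all but fewer than $N$ of the $n$ indices by copies of $\mathbf B$ completes the proof. □

## 5. Lower Bounds

We now show that Theorem 2 cannot extend to a large constant multiple of $d\log n$ samples. The reduction uses the fact that, near $\mathbf S=\mathbf I$, the likelihood rewards edges and penalizes positively signed triangles.

### 5.1. Expansion Near the Identity

Let $\mathbf S=\mathbf I+\mathbf M$ be a correlation matrix, and let $F$ be a set of edges. Let $\mathbf M_F$ agree with $\mathbf M$ on $F$ and vanish elsewhere. With $a=\lambda+x_0^{-2}$ and $\beta=2/(ax_0)^3$, define

$$
\begin{aligned}
\operatorname{gain}(F)&=n\varphi_0-\min\{f_{\mathbf S}(\mathbf X):\mathbf X\succ\mathbf 0\text{ has all its edges in }F\},\\
\Pi(F)&=\frac1a\sum_{\{i,j\}\in F}M_{ij}^2-\beta\sum_{\text{triangles }\{i,j,l\}\text{ of }F}M_{ij}M_{jl}M_{li}.
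\end{aligned}
$$

**Lemma 4.** *There are $y_0,C_1>0$, depending only on $\lambda$, such that*

i. $\operatorname{gain}(F)\le\Pi(F)+C_1\operatorname{tr}\mathbf M_F^4$;

ii. $\operatorname{gain}(F)\ge\Pi(F)-C_1\operatorname{tr}\mathbf M_F^4$ *whenever* $\|\mathbf M_F\|\le y_0$;

iii. $\operatorname{gain}(F)\le\|\mathbf M_F\|_F^2/(2\lambda)$.

**Proof.** Let $\psi(z)=\varphi(x_0+z)-\varphi_0$ and $\Gamma(y)=\max_{z>-x_0}\{-yz-\psi(z)\}$. For $\mathbf X=x_0\mathbf I+\mathbf Z$ with edges in $F$,

$$n\varphi_0-f_{\mathbf S}(\mathbf X)=-\operatorname{tr}(\mathbf M_F\mathbf Z)-\operatorname{tr}\psi(\mathbf Z)\le\operatorname{tr}\Gamma(\mathbf M_F).\tag{12}$$

To see the inequality, apply $-yz\le\Gamma(y)+\psi(z)$ to each pair of eigenvalues of $\mathbf M_F$ and $\mathbf Z$. Then sum with weights equal to the squared inner products of the corresponding eigenvectors.

Since $\psi(z)\ge\lambda z^2/2$, we have $\Gamma(y)\le y^2/(2\lambda)$. This proves iii.

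Near zero, $\psi(z)=az^2/2-z^3/(3x_0^3)+O(z^4)$. The maximizer defining $\Gamma(y)$ is thus $-y/a+O(y^2)$. It follows that both $\Gamma(y)$ and $y^2/a-\psi(-y/a)$ equal $p(y)+O(y^4)$, where $p(y)=y^2/(2a)-\beta y^3/6$. Together with the quadratic bound on $\Gamma$, this gives $\Gamma(y)\le p(y)+C_1y^4$ for all real $y$.

Because $\operatorname{tr}p(\mathbf M_F)=\Pi(F)$, inequality (12) proves i. Taking $\mathbf Z=-\mathbf M_F/a$ proves ii. □

### 5.2. Hardness of Approximation

We use the following form of the hardness of independent set (Chlebík and Chlebíková 2006). There is $\xi>0$ such that, given a cubic graph $G$ on $N$ vertices and an integer $s\le N$, it is NP-hard to distinguish independence number at least $s$ from independence number at most $s-\xi N$.

**Theorem 4.** *For every $\lambda\in(0,1]$, there are $\varepsilon_0,C>0$ with the following property. Let $k=k(n)$ be any polynomial-time computable integer function with $n\le k\le n^{4/3}$. It is NP-hard to approximate $\mathrm{OPT}(\mathbf S,k,\emptyset)$ within $\varepsilon_0n$, even for correlation matrices of rank at most $Cd\log n$.*

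**Proof.** Let $(G,s)$ be an instance as above, with $N$ large.

*Step 1: Parameters.* Set $n=N^4$, and choose a prime $q$ with $3k/n<q\le6k/n$. Define

$$k_1=\tfrac92Nq^2+\big(s+\tfrac32N\big)q^3,\qquad j=\lfloor k/k_1\rfloor,\qquad\nu=jN .$$

Then $\frac32Nq^3\le k_1\le4Nq^3$ and $k/k_1\ge N^{1/3}/864$. In particular, $j\to\infty$ as $N\to\infty$, and

$$n/48\le\nu q^2\le2n/9.\tag{13}$$

Let $G'$ consist of $j$ disjoint copies of $G$.

*Step 2: A gadget.* For each vertex $v$ of $G'$, create a left vertex $h_v$ and a right vertex $p_v$. For each edge $e$ of $G'$, create a right vertex $r_e$. There are two kinds of edges:

- The *heavy* edges are $h_uh_v$ for $uv\in E(G')$, and $p_vr_e$ for $v\in e$.
- The *light* edges are $h_vp_v$, and $h_vr_e$ for $v\in e$.

Let $\mathbf A_L$ and $\mathbf A_R$ be the adjacency matrices of the heavy edges on the two sides, and let $\mathbf B$ be the biadjacency matrix of the light edges. Counting degrees gives $\|\mathbf A_L\|,\|\mathbf A_R\|\le3$ and $\|\mathbf B\|^2\le8$.

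Two light edges *conflict* if they form a triangle with a heavy edge. The conflicts are $\{h_vp_v,h_vr_e\}$ for $v\in e$, and $\{h_ur_e,h_vr_e\}$ for $e=uv$. The conflict graph is thus $G'$ with every edge subdivided twice. Subdividing an edge twice raises the independence number by exactly one (Poljak 1974), so the independence number of the conflict graph exceeds that of $G'$ by $3\nu/2$.

*Step 3: Raising the degree.* Let $\chi$ be the quadratic character of $\mathbb F_q$, modified so that $\chi(0)=1$. Define a $q^2\times q^2$ matrix $\mathbf H$ by

$$H_{(x,y),(x',y')}=\begin{cases}\chi(x+x')&\text{if }y=xx'+y',\\0&\text{otherwise.}\end{cases}$$

Each row and column has $q$ nonzeros, and the supports of two rows share at most one column. Writing $|\mathbf H|$ for the entrywise absolute value, we obtain $\||\mathbf H||\mathbf H|^T\|_F^2\le2q^4$.

We also have $\|\mathbf H\|\le3\sqrt q$. To see this, let $e_q(z)=\exp(2\pi iz/q)$. The Fourier transform in $y,y'$ splits $\mathbf H$ into blocks with entries $\chi(x+x')e_q(-txx')$. Since $2xx'=(x+x')^2-x^2-x'^2$, their singular values are
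$$\Big|\sum_{z\in\mathbb F_q}\chi(z)e_q(-tz^2/2+t'z)\Big|,\qquad t,t'\in\mathbb F_q .$$
These are at most $2\sqrt q+1$ by Weil's (1948) bound.

For a small constant $\rho>0$, let

$$\mathbf M=\rho\begin{pmatrix}\mathbf A_L\otimes\mathbf I_{q^2}&q^{-1/2}\,\mathbf B\otimes\mathbf H\\ q^{-1/2}(\mathbf B\otimes\mathbf H)^T&\mathbf A_R\otimes\mathbf I_{q^2}\end{pmatrix}.$$

Its order is $\frac72\nu q^2\le n$, and we pad it with zeros to order $n$. We have $\|\mathbf M\|\le12\rho$, so $\mathbf S_0=\mathbf I+\mathbf M$ is a correlation matrix for small $\rho$.

The trace of the fourth power of the heavy part of $|\mathbf M|$ is at most $81\rho^4n$. For the light part, it is at most $2\rho^4q^{-2}\cdot64\nu\cdot2q^4\le256\rho^4n$. The triangle inequality for the Schatten 4-norm gives

$$\operatorname{tr}\mathbf M_F^4\le\operatorname{tr}|\mathbf M|^4\le7^4\rho^4n\quad\text{for every }F.\tag{14}$$

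Each of the $q^3$ nonzeros of $\mathbf H$ produces a copy of the light edges, which we call a *cell*. A triangle of $\mathbf M$ has either no light edge or exactly two. In the second case, the two light edges lie in one cell and conflict, and the product of the three entries is $\rho^3/q$. A heavy edge belongs to $q$ such triangles and to at most two heavy triangles. The triangles containing it therefore have total weight at most $3\rho^3$.

*Step 4: The gap.* Fix $\rho$ so that
$$12\rho\le\min\{1/2,y_0\},\qquad\beta\rho\le1/(6a),\qquad2\cdot7^4C_1\rho\le\beta\xi/192 .$$
Let $F_h$ be the set of all $\frac92\nu q^2$ heavy edges. Put
$$\ell^*=\big(js+\tfrac32\nu\big)q^3,\qquad\Pi^*=\Pi(F_h)+\frac{\ell^*\rho^2}{aq}.$$
Note that $|F_h|+\ell^*=jk_1\in(k-k_1,k]$.

Suppose that $G$ has an independent set of size $s$. Let $F$ consist of $F_h$ and the same conflict-free set of $js+3\nu/2$ light edges in every cell. Then $|F|\le k$ and $\Pi(F)=\Pi^*$. The matrix $\mathbf M_F$ has the form of $\mathbf M$ with some entries of $\mathbf B$ deleted, so $\|\mathbf M_F\|\le12\rho$. Lemma 4 and (14) give

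$$\mathrm{OPT}(\mathbf S_0,k,\emptyset)\le n\varphi_0-\Pi^*+7^4C_1\rho^4n.\tag{15}$$

Suppose instead that the independence number of $G$ is at most $s-\xi N$. Consider any $F$ with $|F|\le k$. Edges outside the graph of $\mathbf M$ affect neither $\Pi(F)$ nor $\mathbf M_F$. If $F$ omits $u$ heavy edges and contains $\ell$ light edges, then $\ell-\ell^*\le u+k_1$.

In a graph of independence number $\iota$, any $t$ vertices span at least $t-\iota$ edges. Summing over the cells, the light edges of $F$ contain at least $\ell-\ell^*+\xi\nu q^3$ conflicts. Therefore

$$
\begin{aligned}
\Pi(F)-\Pi^*&\le-u\Big(\frac{\rho^2}a-3\beta\rho^3\Big)+\frac{\ell-\ell^*}q\Big(\frac{\rho^2}a-\beta\rho^3\Big)-\beta\xi\rho^3\nu q^2\\
&\le-\frac{u\rho^2}{2a}+\frac{(u+k_1)\rho^2}{aq}-\beta\xi\rho^3\nu q^2\\
&\le\Big(\frac{4\rho^2}{aj}-\beta\xi\rho^3\Big)\nu q^2 .
\end{aligned}
$$

For large $N$, (13) shows that this is at most $-\beta\xi\rho^3n/96$. Lemma 4 and (14) now give

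$$\mathrm{OPT}(\mathbf S_0,k,\emptyset)\ge n\varphi_0-\Pi^*+\frac{\beta\xi\rho^3}{96}n-7^4C_1\rho^4n.\tag{16}$$

The bounds (15) and (16) differ by at least $5\varepsilon_0n$, where $\varepsilon_0=\beta\xi\rho^3/960$.

*Step 5: Reducing the rank.* Let $\mu=\varepsilon_0\sqrt{\lambda/d}$. Apply the deterministic Johnson–Lindenstrauss algorithm of Engebretsen et al. (2002) to Gram vectors of $\mathbf S_0$, and round the images to rational unit vectors. In polynomial time, this produces a correlation matrix $\mathbf S$ within $\mu$ of $\mathbf S_0$ entrywise and of rank $O(\mu^{-2}\log n)\le Cd\log n$.

If $\mathbf X$ minimizes either problem, Lemma 1 gives
$$|f_{\mathbf S}(\mathbf X)-f_{\mathbf S_0}(\mathbf X)|\le\mu\sqrt{2k}\,\|\mathbf X\|_F\le\varepsilon_0n .$$
The two optimal values thus differ by at most $\varepsilon_0n$. A gap of $3\varepsilon_0n$ remains, so an estimate within $\varepsilon_0n$ decides the instance. □

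### 5.3. Sharpness of the Universal Regime

When $d$ is a fixed power of $n$, the right side of (7) has order $d$. The next result shows that the universality conclusion of Theorem 2 then fails at a constant multiple of this rank. It shows the same for bounded $d\ge1$, and it needs no complexity assumption.

**Proposition 1.** *There are $\varepsilon_1,C_2>0$, depending only on $\lambda$, such that for all $n\ge2$ and $d\ge1$, some correlation matrix $\mathbf S$ of rank at most $C_2d\log n$ satisfies*
$$\mathrm{OPT}(\mathbf S,k,\emptyset)\ge v_n(k)+\varepsilon_1n .$$
*If $d\ge n^{1/r}$ for an integer $r\ge1$, the rank can be taken to be at most $C_2r^2d$.*

**Proof.** Let $\sigma=2\varphi_0-v_2(1)$. This is positive because the gradient of $f_{\mathbf J_2}$ at $x_0\mathbf I$ is nonzero. Pairing the variables gives $v_n(k)\le n\varphi_0-\sigma n/3$.

If $S_{ij}^2\le\lambda\sigma/(3d)$ for all $i\ne j$, then part iii of Lemma 4 gives $\mathrm{OPT}(\mathbf S,k,\emptyset)\ge n\varphi_0-\sigma n/6$. Any such matrix therefore works with $\varepsilon_1=\sigma/6$. The Johnson–Lindenstrauss lemma provides one of rank $O(d\log n)$.

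For the second claim, we use the construction of DeVore (2007). For a prime $p>2r$, consider the polynomials of degree at most $2r$ over $\mathbb F_p$. The normalized indicator vectors of their graphs are $p^{2r+1}$ unit vectors in $\mathbb R^{p^2}$, with pairwise inner products in $[0,2r/p]$. Choose $p\in(p_0,2p_0]$, where $p_0=2r\sqrt d\,\max\{1,\sqrt{3/(\lambda\sigma)}\}$. Then $p^{2r+1}\ge d^r\ge n$, and the Gram matrix of any $n$ of these vectors has the required properties. □

## 6. Conclusions

For fixed regularization, the ℓ₀-constrained inverse covariance problem has a polynomial-time approximation scheme up to order $(d+2)\log n/\log(d+2)$ samples, and it is NP-hard to approximate at order $d\log n$ samples. In the tractable regime, every data set can be fitted essentially as well as $n$ identical variables. A near-optimal likelihood there is therefore no evidence that the selected graph is correct.

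The results are asymptotic. The constants depend on $\lambda$, and the table in Algorithm 2 comes from a compactness argument that gives no bound on its size. Two questions remain open: the complexity within the factor $\log(d+2)$ between the two thresholds when $d$ grows, and the location of the threshold when $\lambda$ tends to zero with $n$.
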